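# Nearly Optimal Noise-Free Learning under Drift with a Bounded Number of Stored Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many labelled examples a learner must store when their distribution moves by at most $\gamma$ per trial in total variation. The target class has VC-dimension $d$ and dual VC-dimension $d^*$, and its domain is arbitrary. The learner knows $\gamma$, keeps a few counters beside its stored examples, and has unlimited computation.

With noise-free labels and unlimited storage, the optimal mistake probability settles at order $\sqrt{d\gamma}$. We show that, for every $\delta\in(0,1/2)$, mistake probability $O_{d,d^*,\delta}(\gamma^{1/2-\delta})$ can be reached with $O(dd^*\log^3(dd^*/\delta))$ stored examples, a number independent of $\gamma$. If the target function is fixed, a number polynomial in $d$, $d^*$ and $\log\log(1/\gamma)$ gives the optimal learning curve $O(d/t+\sqrt{d\gamma})$.

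For arbitrary joint distributions of examples and labels, small storage fails. There is a class of VC-dimension $O(1/\delta)$ for which excess error of the optimal order $\gamma^{1/3}$ requires memory $\gamma^{-2/3+O(\delta)}$. This is nearly the whole window that an unrestricted learner uses.

## 1 INTRODUCTION

This paper concerns the storage needed to predict labels when the distribution of examples drifts. Under a constant distribution, a learner with little memory can compensate by reading more examples. Under drift it cannot, because the distribution moves on while it reads. A storage limit can therefore become a permanent limit on accuracy.

We use the two models of Bartlett [Bar92]. In the first, labels are given by a function in a class of VC-dimension $d$. Bartlett proved a lower bound of order $d/t+\sqrt{d\gamma}$ on the mistake probability at trial $t$, and Long [Lon99] matched its limiting value. In the second, examples and labels have an arbitrary joint distribution, and the optimal excess error has order $(d\gamma)^{1/3}$ [BL97, Lon99]. The strategies attaining these rates store a window of recent examples, of length about $\gamma^{-1/2}$ and $\gamma^{-2/3}$ respectively.

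Bartlett contrasts his learning curves with work of Kramer [Kra88], who studied how many labelled examples must be stored in a related model of drift. We put the two questions together. The running time needed under drift is a separate issue; see [HL94, MCDD26].

For constant distributions, learning with few stored examples goes back to Haussler [Hau88] and Floyd [Flo89]. Two known methods apply to every VC class.

- Boosting by filtering [Sch90, Fre95] reaches error $\epsilon$ from a nearly optimal number of examples, but stores about $d\log(1/\epsilon)$ of them.
- Trial and error [AFHM96], combined with the compression scheme of Moran and Yehudayoff [MY16], stores only $k=O(dd^*)$ examples. However, $k$ appears in the exponent of its sample size. Under drift this guarantees only an error of $\gamma^{\Theta(1/k)}$.

We show that bounded storage is compatible with a nearly optimal rate for every VC class. The exponent of the sample size falls from order $k$ to $1+\delta$, and the storage grows only by a factor polylogarithmic in $k/\delta$. Storage polynomial in $\log\log(1/\epsilon)$ gives the optimal rate. The bounds do not involve the size of the domain or the Littlestone dimension, both of which may be infinite. To our knowledge they are new even for a constant distribution.

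The main idea is to run a booster for very few, very long steps. Each step is found by trial and error, and the steps are repeatedly merged and thinned in a way that never increases the booster's potential.

Section 2 defines the model. Section 3 proves the two upper bounds. Section 4 shows that nothing comparable holds in Bartlett's second model. Section 5 lists what remains open.

## 2 DEFINITIONS AND NOTATION

Let $F$ be a class of functions from $X$ to $\{0,1\}$, and let $Z=X\times\{0,1\}$. Let $d\ge1$ bound the VC-dimension of $F$. Let $d^*\ge1$ bound that of the dual class $\{f\mapsto f(x):x\in X\}$. One can always take $d^*<2^{d+1}$ [Ass83].

As in [Bar92], all sets and maps are assumed measurable. We write $\log$ for the logarithm to base 2, and $c$ for absolute constants that may differ between occurrences.

We use the following form of uniform convergence (see [Tal94]). If $\mathcal E$ is a family of sets of VC-dimension at most $d$, and $\mu_m$ is the empirical distribution of $m$ independent draws from $\mu$, then

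$$\mathbb E\sup_{E\in\mathcal E}|\mu_m(E)-\mu(E)|\le c\sqrt{d/m}.\tag{1}$$

This applies to the error sets $\mathrm{err}(h)=\{(x,y):h(x)\ne y\}$, $h\in F$.

### 2.1 DRIFTING DISTRIBUTIONS

Write $\mathrm{dist}(P,P')=\sup_E|P(E)-P'(E)|$.

**Definition 1** A sequence $\langle P_t\rangle$ of distributions on $Z$ is *$\gamma$-admissible* if $\mathrm{dist}(P_t,P_{t+1})\le\gamma$ for all $t$. It is *noise-free* if each $P_t$ is concentrated on the graph of some $f_t\in F$. It has a *fixed target* if one $f\in F$ serves for all $t$.

The examples $(x_t,y_t)\sim P_t$ are independent. We assume $0<\gamma\le1/16$.

**Lemma 2** *Let $P_1,\dots,P_m$ be $\gamma$-admissible.*

*(i) The product $P_1\times\dots\times P_m$ is within distance $\gamma m^2/2$ of $P_1^m$.*

*(ii) There is a measure $Q$ with $Q\le P_i$ for all $i$ and $Q(Z)\ge1-m\gamma$.*

**Proof** Part (i) is Lemma 12 of [Bar92]; it follows by summing the distances $\mathrm{dist}(P_i,P_1)$. For (ii), take densities $p_i$ with respect to a common measure, and give $Q$ the density $\min_ip_i$. This is at least $p_1-\sum_i(p_i-p_{i+1})_+$, and each subtracted term has integral at most $\gamma$. □

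### 2.2 BOUNDED STORAGE

**Definition 3** A strategy has *storage $(s,b)$* if its memory between trials consists of a list of at most $s$ labelled examples and a string of at most $b$ bits, both initially empty. Its prediction is a function of the memory and $x_t$. Its next memory is a function of the memory and $(x_t,y_t)$. Each entry of the new list must be a copy of an old entry or of $(x_t,y_t)$. Both functions may be randomized and may depend on $F$ and $\gamma$.

The current hypothesis therefore counts against the storage. A strategy also cannot hide information in a domain point of its own making.

### 2.3 VOTES

For each finite list $S$ of labelled examples, fix $h_S\in F$, consistent with $S$ whenever that is possible. A *vote* $V$ is a nonempty finite sequence of such lists, called its *members*. Its *loss* $V(z)$ at $z\in Z$ is the fraction of members $S$ with $z\in\mathrm{err}(h_S)$.

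The majority prediction of $V$ errs at $z$ only if $V(z)\ge1/2$. The *default vote* has the empty list as its only member. The following two lemmas are due to Moran and Yehudayoff [MY16].

**Lemma 4 (Thinning)** *Let $0<\alpha<1$, and let $W$ be a convex combination of the losses of finitely many votes. There is a vote $V$ with $O(d^*/\alpha^2)$ members, all taken from those votes, such that $|V(z)-W(z)|\le\alpha$ for every $z\in Z$.*

**Proof** Sample members independently according to their weights in $W$, and apply (1) to the dual class. □

Thinning requires no knowledge of the target or of the distribution.

**Lemma 5** *There are integers $w=O(d)$ and $k=O(dd^*)$, with $k\ge d$ and $w$ dividing $k$, that have the following property. Read a list of $k$ examples as a vote by cutting it into members of length $w$. If $Y\subseteq Z$ is finite, nonempty and consistent with a function in $F$, then some list of $k$ elements of $Y$ has loss at most $1/32$ throughout $Y$.*

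**Proof** By (1), for suitable $w=O(d)$, every distribution on $Y$ admits a list $S\in Y^w$ for which $h_S$ has error at most $1/64$. The minimax theorem gives a mixture of such lists with loss at most $1/64$ at each point of $Y$. Thin it with $\alpha=1/64$. □

The number $k$ keeps this meaning throughout Section 3.

## 3 UPPER BOUNDS

Each procedure below occupies a predetermined number of trials, and idles if it finishes early. Its storage bound holds on every input. Its bits record only the shape of its lists, its loop indices, and a constant number of counters bounded by the number of trials.

### 3.1 STORAGE INDEPENDENT OF THE DRIFT RATE

Our first theorem allows both the distribution and the target to change.

**Theorem 6** *For every $0<\delta<1/2$ there is a strategy with storage*

$$s=O\big(dd^*\log^3(dd^*/\delta)\big),\qquad b=O\big(s+\log(1/\gamma)\big),$$

*whose mistake probability at any trial $t$, on any noise-free $\gamma$-admissible sequence, is at most*

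$$C\,\big(1/t+\sqrt\gamma\,\big)^{1-\delta}.$$

*Here $C$ depends only on $d$, $d^*$ and $\delta$.*

The proof uses three lemmas. The first is the trial-and-error method of [AFHM96], applied to votes.

**Lemma 7** *For $0<\beta<1/2$ there is a procedure that stores $O(k)$ examples, reads at most $N(\beta)=(2k/\beta)^{ck}$ independent examples from a noise-free distribution $\mu$, and returns a vote $V$ with*

$$\mathbb E\,\mu(V>1/32)\le\beta.$$

**Proof** An attempt reads $k$ examples, draws $k$ times from them with replacement, and forms a vote from the resulting list. It passes if this vote has loss at most $1/32$ on each of the next $m$ examples.

Condition on the $k+m$ examples of an attempt, but not on their order. Lemma 5 gives a suitable list that uses at most $k$ of them. These are all among the first $k$ with probability at least $(k+m)^{-k}$. The list is then drawn with probability at least $k^{-k}$. So an attempt passes with probability at least

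$$p_0=(k(k+m))^{-k}.$$

Make up to $\lceil p_0^{-1}\ln(4/\beta)\rceil$ independent attempts. Return the first vote that passes, or the default vote if none does. The latter has probability at most $\beta/4$.

Given that an attempt passes, its vote has $\mu(V>1/32)>\beta/2$ with probability at most $e^{-\beta m/2}/p_0$. This is at most $\beta/4$ for $m=\lceil ck^2/\beta^2\rceil$ with $c$ large. Hence the expectation is at most $\beta/4+\beta/4+\beta/2$. □

This procedure is much too slow to run at the final accuracy. The next lemma combines $2^r$ runs at a far coarser accuracy, at a cost in storage that is only polynomial in $r$. It uses the capped weights of MadaBoost [DW00] and the binary-counter merging schedule of Bentley and Saxe [BS80].

**Lemma 8** *Let $r,\tau\ge1$ be integers, let $\Lambda\ge32$, and put $n=2^r$ and $N=N(e^{-\Lambda}/2)$. There is a procedure that stores $O(dd^*r^3)$ examples, reads $n\tau$ independent examples from a noise-free distribution $P$, and returns a vote $V$ with*

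$$\mathbb E\,P(V>1/4)\le e^{-n\Lambda/8}+\frac{n e^{\Lambda}N}{\tau}.$$

*The vote has $O(d^*r^2)$ members, each of length $O(d)$.*

**Proof** Define $\psi(u)=e^u$ for $u\le0$ and $\psi(u)=1+u$ for $u>0$. Then $\psi'(u)=\min\{1,e^u\}$, and $\psi'(u+v)\le e^v\psi'(u)$ for $v\ge0$. Integration gives

$$\psi(u+\Lambda)\le\psi(u)+(e^\Lambda-1)\psi'(u),\qquad \psi(u-1)\le\psi(u)-\tfrac12\psi'(u).\tag{2}$$

*The procedure.* We keep a stack of votes, initially empty. Each vote has a level $j\in\{0,\dots,r\}$. Put

$$\alpha=\frac1{16r},\qquad \theta_j=\frac1{16}+j\alpha .$$

The stack defines the score

$$U(z)=-\frac{n\Lambda}{8}+\sum_{(V,j)\text{ on the stack}}2^j\Lambda\,\big(V(z)-\theta_j\big).$$

Perform the following steps $n$ times.

1. Read $\tau$ examples. Accept each example $z$ with probability $\psi'(U(z))$, and feed the accepted ones to the procedure of Lemma 7 with $\beta=e^{-\Lambda}/2$.
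2. Push the resulting vote at level 0. If that procedure has not finished, push the default vote instead.
3. While two votes have the same level $j$, thin their average with accuracy $\alpha$, and replace them by the result at level $j+1$.

At the end the stack holds one vote, of level $r$, which we return. It never holds more than $r+1$ votes, and each contains $O(dd^*r^2)$ examples. This proves the storage bound.

We now follow the potential $\Psi=\int\psi(U)\,dP$, which starts at $e^{-n\Lambda/8}$.

*Merging.* If $V''$ replaces $V$ and $V'$, then everywhere

$$V''-\theta_{j+1}\le\frac{V+V'}2-\theta_j .$$

So merging does not increase $U$ at any point, and hence does not increase $\Psi$.

*Pushing.* Condition on the stack at the start of a round, and let $p=\int\psi'(U)\,dP>0$. The accepted examples are independent draws from the noise-free distribution $d\mu=\psi'(U)\,dP/p$. Let $V^\circ$ be the vote that Lemma 7 would return if the round continued until it finished. Let $I$ indicate that this takes more than $\tau$ trials.

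Pushing $V$ adds $\Lambda(V-1/16)$ to the score. This is at most $-1$ where $V\le1/32$, and at most $\Lambda$ everywhere. By (2), the change in $\Psi$ is at most

$$p\left(-\tfrac12+e^\Lambda\mu(V^\circ>1/32)+e^\Lambda I\right).$$

By Lemma 7, the first two terms have a nonpositive expected sum. The expected wait for $N$ acceptances is $N/p$, so $\mathbb E I\le N/(p\tau)$ by Markov's inequality. Each round therefore raises $\mathbb E\Psi$ by at most $e^\Lambda N/\tau$.

*The final vote.* Since $\theta_r=1/8$, the final score is $U=n\Lambda(V-1/4)$. Thus $\psi(U)\ge1$ wherever $V>1/4$, and $P(V>1/4)\le\Psi$. □

We now pass to drifting distributions. Lemma 2(i) alone would leave a constant probability of failure, so we repeat and test.

**Lemma 9** *There is an absolute constant $c_1\ge1$ with the following property. Let $r\ge1$ be an integer, and let $T>0$ satisfy $\gamma T^2\le1/2$. Some procedure stores $O(dd^*r^3)$ examples, reads at most $T$ examples from a noise-free $\gamma$-admissible sequence, and returns a vote $V$ with*

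$$\mathbb E\,Q(V>1/4)\le\frac{A(T)}T,\qquad A(T)=4^r(2k)^{c_1k}(T+2)^{c_1k/2^r}\log^2(T+2).$$

*This holds for every measure $Q$ of mass at most 1 that lies below all the distributions involved. The vote satisfies the size bounds of Lemma 8.*

**Proof** Put $n=2^r$, $J=\lceil\log(T+2)\rceil$ and $\Lambda=32+8\ln(T+2)/n$. With $N$ as in Lemma 8, put

$$\eta=\frac{5Jn^2e^\Lambda N}{T}.$$

For suitable $c_1$ we have $9J\eta\le A(T)/T$, so it suffices to prove the bound $9J\eta$. If $\eta>1/4$, the default vote achieves it. Otherwise set

$$\tau=\left\lfloor\frac T{2Jn}\right\rfloor\ge\frac T{4Jn},\qquad m=\left\lfloor\frac1{4\eta}\right\rfloor\ge\frac1{8\eta}.$$

The bound in Lemma 8 is then at most $\eta$, and $n\tau+m\le T/J$.

An attempt runs the procedure of Lemma 8. It passes if the resulting vote has loss at most $1/4$ on each of the next $m$ examples. Make up to $J$ attempts. Return the first vote that passes, or the default vote if none does.

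Under a constant distribution, an attempt passes with probability at least $1-m\eta\ge3/4$. By Lemma 2(i), it passes with probability at least $1/2$ under the actual sequence. The attempts are independent, so all fail with probability at most $2^{-J}\le1/T$.

A vote with $Q(V>1/4)=\rho$ passes with probability at most $(1-\rho)^m$, and $\rho(1-\rho)^m\le1/m$. Summing over the attempts bounds the expectation by $1/T+J/m\le9J\eta$. □

**Proof (of Theorem 6)** Let $T_*$ be a power of two. Divide the trials into epochs of lengths $1,2,4,\dots,T_*,T_*,\dots$. During each epoch, compute a new vote while predicting with the vote from the preceding epoch.

For $t\ge2$, the preceding epoch has length $T\ge\min\{t/4,T_*\}$. The two epochs together contain at most $3T$ trials. Let $Q$ be the measure that Lemma 2(ii) gives for those trials. Then

$$\Pr(\text{mistake at }t)\le\mathbb E\,Q(V\ge1/2)+3T\gamma.\tag{3}$$

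Choose the largest $T_*$ with $\gamma T_*^2\le1/2$. Compute the votes by Lemma 9 with $r=\lceil\log(2c_1k/\delta)\rceil$. For $T\ge1$ we then have $A(T)\le C'T^\delta$, where $C'$ depends only on $k$ and $\delta$.

The right side of (3) is thus at most $C'T^{\delta-1}+3\sqrt\gamma$, which gives the stated bound. The case $t=1$ is trivial. The strategy stores $O(dd^*r^3)$ examples, and its counters never exceed $T_*$. □

### 3.2 THE OPTIMAL LEARNING CURVE

If $r$ grows like $\log\log(1/\gamma)$, Lemma 9 loses only a polylogarithmic factor and a constant depending on $k$. For a fixed target we can remove both.

**Theorem 10** *There is a strategy with storage*

$$s=\big(dd^*\log\log(1/\gamma)\big)^{O(1)},\qquad b=O\big(s+\log(1/\gamma)\big),$$

*whose mistake probability at any trial $t$, on any $\gamma$-admissible sequence with a fixed target in $F$, is at most $c\,(d/t+\sqrt{d\gamma})$.*

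Up to the absolute constant, this matches the lower bound for unrestricted strategies in Theorem 18 of [Bar92].

The proof makes later votes consistent with examples on which earlier votes did badly. The analysis through overlaps of error regions follows the ideas of Simon [Sim15] and Hanneke [Han16]. We need the following lemma.

**Lemma 11** *Let $R\subseteq Z$, $\tau>0$ and $m\ge1$. Read $\lfloor\tau\rfloor$ independent examples whose distributions all lie above a measure $Q$ of mass $1-\zeta$. Let $S$ list the first $m$ that fall in $R$, or all of these if there are fewer. Then*

$$\mathbb E\sup_{h\in F\text{ consistent with }S}Q(R\cap\mathrm{err}(h))\le c\sqrt{d/m}\;Q(R)+\frac m\tau+\zeta.$$

**Proof** The claim is immediate if $Q(R)\le\zeta$. Otherwise let $\mu$ be $Q$ restricted to $R$ and normalized. Imagine the stream continued, with distributions above $Q$, until $m$ examples have fallen in $R$.

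The expected wait is at most $m/Q(R)$. So it exceeds $\tau$ with probability at most $m/(\tau Q(R))$, and this event contributes at most $m/\tau$.

Given the past and its arrival time $t$, each of the $m$ examples has law $P_t(\cdot\mid R)$. This is at least $\mu/2$, since $P_t(R)\le Q(R)+\zeta\le2Q(R)$. We may therefore generate the example by tossing a fair coin and drawing from $\mu$ on heads.

Replace each example obtained on tails by a dummy point on which no function errs. The result is an independent sample from the equal mixture of $\mu$ and the dummy point. By (1), the expected largest $\mu$-error of a function consistent with all $m$ examples is at most $c\sqrt{d/m}$. Multiplying by $Q(R)$ gives the first term. □

**Proof (of Theorem 10)** Use the epochs of Theorem 6, now with $T_*$ the largest power of two satisfying $\gamma T_*^2\le d$. Take $r=\lceil\log\log(T_*+2)\rceil$. For $T\le T_*$,

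$$A(T)\le A_*:=4(4k)^{c_1k}\log^4(T_*+2).$$

Put $\ell=\lceil\log A_*\rceil$, so that $\ell=O(k\log(2k)+\log\log(1/\gamma))$.

Fix an epoch of length $T$. Let $Q$ be as in (3), and let $\zeta=1-Q(Z)\le3T\gamma$. For $0\le j<\ell$ define

$$g_j=16(j+1)^2,\qquad T_0=T,\quad T_{j+1}=\frac{T_j}{2g_j},\qquad \kappa_\ell=\frac14,\quad\kappa_j=\kappa_{j+1}+\frac2{g_j}.$$

Then $\kappa_0\le1/4+\pi^2/48<1/2$. Choose $m_j=O(dg_j^6)$ so that the coefficient of $Q(R)$ in Lemma 11 is at most $1/(8g_j^3)$.

*The procedure.* Refine$(j,S)$ takes a list $S$ of examples already seen. It reads at most $T_j$ further examples and returns a vote whose hypotheses are all consistent with $S$.

For $j=\ell$, apply Lemma 9 to the subclass of $F$ consistent with $S$, prefixing $S$ to every member. This subclass contains the target, and its dimensions are at most $d$ and $d^*$. The lemma applies because $\gamma T_\ell^2\le d\,32^{-2\ell}\le1/2$.

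For $j<\ell$, do the following for $i=1,\dots,g_j$.

1. Compute $V_i=\mathrm{Refine}(j+1,\,SS_1\cdots S_{i-1})$, where juxtaposition denotes concatenation.
2. Let $R_i=\{V_i>\kappa_{j+1}\}$. Collect $S_i$ from $R_i$ as in Lemma 11, with $m=m_j$ and $\tau=T_{j+1}$.

Return the average of the $V_i$, thinned with accuracy $1/g_j$. This reads at most $2g_jT_{j+1}=T_j$ examples. The vote for the epoch is Refine$(0,\emptyset)$.

*The error.* Let $\epsilon_j$ be the supremum of $\mathbb E\,Q(V>\kappa_j)$ over all possible calls at level $j$, where $V$ is the returned vote. Lemma 9 gives $T_\ell\epsilon_\ell\le A_*$.

Let $j<\ell$. At a point lying in at most one $R_i$, the returned vote has loss at most $\kappa_{j+1}+2/g_j=\kappa_j$. So only the pairwise intersections of the $R_i$ matter.

For $i<i'$, every hypothesis in $V_{i'}$ is consistent with $S_i$. Since $\kappa_{j+1}\ge1/4$,

$$Q(R_i\cap R_{i'})\le4\int_{R_i}V_{i'}\,dQ\le4\sup_{h\text{ consistent with }S_i}Q(R_i\cap\mathrm{err}(h)).$$

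Apply Lemma 11 conditionally on $V_i$, and sum over the pairs:

$$\epsilon_j\le2g_j^2\left(\frac{\epsilon_{j+1}}{8g_j^3}+\frac{m_j}{T_{j+1}}+\zeta\right).$$

Multiplication by $T_j=2g_jT_{j+1}$ gives

$$T_j\epsilon_j\le\tfrac12T_{j+1}\epsilon_{j+1}+4g_j^3m_j+2g_j^2\zeta T.$$

Since $g_j$ grows polynomially in $j$, iteration yields

$$T\epsilon_0\le2^{-\ell}A_*+\sum_{j<\ell}2^{-j}\big(4g_j^3m_j+2g_j^2\zeta T\big)\le c\,(d+\zeta T).$$

By (3), the mistake probability is at most $c(d/T+T\gamma)\le c(d/t+\sqrt{d\gamma})$.

*The storage.* Every list has length $O(d+\sum_jg_jm_j)=O(d\ell^{15})$. Every vote has $O(d^*\ell^4)$ members, because $r\le\ell$. At most $O(\ell^3)$ votes and lists $S_i$ are held at once. The total is polynomial in $d$, $d^*$ and $\log\log(1/\gamma)$. □

A constant sequence is $\gamma$-admissible for every $\gamma$. Taking $\gamma=t^{-2}$ in Theorem 6 (with $\delta/2$ in place of $\delta$) and $\gamma$ of order $\epsilon^2/d$ in Theorem 10 gives the following.

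**Corollary 12** *Under a constant noise-free distribution, expected error $\epsilon\le1/4$ can be reached in one pass in either of these ways:*

*(a) from $O_{d,d^*,\delta}(\epsilon^{-1-\delta})$ examples, storing $O(dd^*\log^3(dd^*/\delta))$ of them;*

*(b) from $O(d/\epsilon)$ examples, storing a number polynomial in $d$, $d^*$ and $\log\log(1/\epsilon)$.*

*In both cases the number of additional bits is $O_{d,d^*,\delta}(\log(1/\epsilon))$.*

## 4 LOWER BOUNDS FOR NOISY PROBLEMS

Now let the distributions on $Z$ be arbitrary, as in Section 5 of [Bar92]. The *excess error* at trial $t$ is the mistake probability minus $\inf_{f\in F}P_t(\mathrm{err}(f))$.

**Theorem 13** *For every $0<\delta<1/2$ there are $\gamma_0>0$ and a class $F$ with $d,d^*=O(1/\delta)$ such that the following holds for all $\gamma<\gamma_0$, all $t$, and every strategy with storage $(s,b)$.*

*(a) If $s\le\log(1/\gamma)$ and $b\le\log^2(1/\gamma)$, some $\gamma$-admissible sequence forces excess error at least $\gamma^\delta$ at trial $t$.*

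*(b) If $1\le s+b\le\gamma^{-2/3}$, some $\gamma$-admissible sequence forces excess error at least $(\gamma/(s+b))^{1/5+\delta}$ at trial $t$.*

By (a), the storage used in Section 3 cannot guarantee any exponent of $\gamma$ that is independent of the dimension. By (b), excess error $O(\gamma^{1/3})$ requires $s+b=\Omega(\gamma^{-2/3+9\delta})$.

The proof uses a class of fixed dimension whose members correlate with arbitrarily long parities. Memory bounds for learning noisy parities themselves appear in [GKLR21]. Part (a) rests on the following theorem of Raz.

**Lemma 14** ([Raz16]) *There is $\alpha_0>0$ with the following property. Let $a$ be uniform in $\mathrm{GF}(2)^n$. A branching program of width at most $2^{n^2/25}$ that reads, in one pass, at most $2^{\alpha_0n}$ samples $(x,a\cdot x)$, with the points $x$ independent and uniform, outputs $a$ with probability $O(2^{-\alpha_0n})$.*

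Part (b) uses a version of Shamir's hide-and-seek argument [Sha14]; see also [DS18].

**Lemma 15** *Let $Y=(Y_a)$ have finitely many coordinates, independent under a null law. Under alternative $a$, let $Y$ have density $\rho_a(Y_a)\in[1/2,3/2]$ with respect to the null law. Let $M_0$ have a fixed distribution. For $i=1,\dots,B$, let $M_i$ take at most $2^L$ values and be a randomized function of $M_{i-1}$ and a fresh copy of $Y$. If $\pi$ and $\pi_a$ are the laws of $M_B$ under the null and under alternative $a$, then*

$$\sum_a\mathrm{dist}(\pi,\pi_a)^2\le BL/4.$$

**Proof** Fix $M_{i-1}$, and take expectations under the null law. The likelihood ratio of $M_i$ under alternative $a$ is $R_a=\mathbb E[\rho_a(Y_a)\mid M_i]$. It has mean 1 and is at least $1/2$. Hence the Kullback-Leibler divergence of the null law of $M_i$ with respect to the alternative satisfies

$$\mathbb E[-\ln R_a]\le\mathbb E(R_a-1)^2\le\tfrac12I(Y_a;M_i).$$

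The second step is Pinsker's inequality, since $\rho_a$ ranges over an interval of length 1.

By independence, $\sum_aI(Y_a;M_i)\le I(Y;M_i)\le L$. The chain rule now bounds the sum over $a$ of the divergences of the whole sequence $(M_i)$ by $BL/2$. A second use of Pinsker's inequality completes the proof. □

**Proof (of Theorem 13)** Fix an integer $D\ge c/\delta$ of order $1/\delta$, with $c$ sufficiently large.

*The class.* Let $X$ be the disjoint union of the spaces $\mathrm{GF}(q)^D$ for $q=2,4,8,\dots$. For each $q$ and each nonzero $a\in\mathrm{GF}(q)^D$, let $f_a$ indicate the hyperplane $\{x\in\mathrm{GF}(q)^D:a\cdot x=0\}$. Let $F$ consist of all these functions.

A shattered set of two or more points lies in one of the spaces and is linearly independent. So the VC-dimension is at most $D$. The same argument applies to the dual class.

*The sequences.* Fix $q$ and put $N=q^D$. The characters $\chi_a(x)=(-1)^{\mathrm{Tr}(a\cdot x)}$, where $\mathrm{Tr}$ is the trace to $\mathrm{GF}(2)$, are exactly the parities on $\log N$ bits. They are orthonormal for the inner product $\langle\cdot,\cdot\rangle$ given by the uniform distribution on $\mathrm{GF}(q)^D$.

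For $0<\beta\le1$ and $i\le t$, let $P_i$ make $x$ uniform on this space, with

$$P_i(y=1\mid x)=\frac{1+\beta_i\chi_a(x)}2,\qquad\beta_i=\max\{0,\beta-(t-i)\gamma\}.$$

This sequence is $\gamma$-admissible. Call the trials before $t$ with $\beta_i>0$ the *ramp*. There are at most $\beta/\gamma$ of them, and the law of the memory before the ramp does not depend on $a$. The memory takes at most $2^L$ values, where

$$L=s(\log N+2)+b+1.$$

Given its memory before trial $t$, the strategy predicts 1 at $x$ with some probability $(1+\varphi(x))/2$. Its error is then $(1-\beta\langle\varphi,\chi_a\rangle)/2$. The error of $f_a$ is $1/2-\beta/q$. So some $a\ne0$ forces excess error at least $\beta/(2q)$, provided that

$$\frac1{N-1}\sum_{a\ne0}\mathbb E_a\langle\varphi,\chi_a\rangle\le\frac1q.\tag{4}$$

In both parts $q$ will tend to infinity as $\gamma\to0$, so we may assume $q$ is large in terms of $D$.

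*Part (a).* Take $\beta=1$ and $c_2=\max\{100,1/\alpha_0\}$. Let $q$ be the least power of two with $N\ge\gamma^{-c_2}$. With $n=\log N$, we have $L\le n^2/25$ and $1/\gamma\le2^{\alpha_0n}$.

A branching program can simulate the ramp from parity samples, replacing each label by a fair coin with probability $1-\beta_i$. At the end, let it output each $a$ with probability $\langle\varphi,\chi_a\rangle^2$. These probabilities sum to at most 1 by Parseval's identity. The program's random choices can be fixed without lowering its probability of success.

Lemma 14 and the Cauchy-Schwarz inequality bound the left side of (4) by $O(N^{-\alpha_0/2})$. This proves (4) when $D\ge3/\alpha_0$. The excess error is at least $1/(2q)\ge\gamma^{c_2/D}/4\ge\gamma^\delta$.

*Part (b).* Put $m=s+b$, and let $q$ be the least power of two with

$$N/q^5\ge(m/\gamma)^{2/5}.\tag{5}$$

Since $m\le\gamma^{-2/3}$, the right side is at least $m$. Also $L\le qm$ for large $q$.

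Put $\nu=1/(q\sqrt N)$. Let $\beta$ be the probability that a standard normal variable lies in $[-\nu,\nu]$, so that $\nu/2\le\beta\le\nu$. Cut the ramp into $B\le\nu/(\gamma N)+1$ blocks of at most $N$ trials. By (5),

$$BL\le(m/\gamma)N^{-3/2}+qm\le2N/q^4.\tag{6}$$

We generate each block from independent normal variables $W_{x,j}$, $j=1,\dots,q$, of mean $\nu\chi_a(x)$ and variance 1.Draw the points of the block uniformly. Label the $j$th occurrence of $x$ by the indicator of $W_{x,j}>0$, using a fair coin if $j>q$. Then replace the label at trial $i$ by a fair coin with probability $1-\beta_i/\beta$. This reproduces the block unless some point occurs more than $q$ times, which has probability at most $N/q!$. Under the null law, all the $W_{x,j}$ have mean zero.

Change to the orthonormal coordinates

$$Y_{a'}=N^{-1/2}\sum_x\chi_{a'}(x)\,(W_{x,1},\dots,W_{x,q}).$$

Under the null law these are independent standard normal vectors. Alternative $a$ shifts only $Y_a$, by a vector of length $\sigma=q^{-1/2}$. Its likelihood ratio is $\lambda=\exp(\sigma G-\sigma^2/2)$, where $G$ is the component of $Y_a$ along the shift.

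Let $E$ be the event $|\sigma G|\le1/4$. With expectation under the null law, set

$$\rho_a=1+(\lambda-1)1_E-\mathbb E[(\lambda-1)1_E].$$

On $E$ we have $|\lambda-1|\le1/3$. The complement of $E$ has probability $e^{-\Omega(q)}$ under both laws. So $\rho_a$ is a density with values in $[1/2,3/2]$, and $\mathbb E|\rho_a-\lambda|=e^{-\Omega(q)}$.

Apply Lemma 15 and (6). Averaged over $a\ne0$, the distance between the true law of the final memory and its null law is at most

$$\sqrt{\frac{BL}{4(N-1)}}+B\left(e^{-\Omega(q)}+\frac N{q!}\right)=O(q^{-2}).$$

Under the null law, Parseval's identity bounds the left side of (4) by $(N-1)^{-1/2}$. Hence (4) holds. By the minimality of $q$, the excess error is at least

$$\frac{\beta}{2q}\ge\tfrac14\,q^{-(D+4)/2}=\Omega_D\Big((\gamma/m)^{\frac{D+4}{5(D-5)}}\Big).$$

The exponent is less than $1/5+\delta$, which proves (b) for small $\gamma$. □

## 5 CONCLUSIONS

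Bartlett's two models have similar learning curves but very different storage requirements. In the noise-free model, a number of stored examples independent of the drift rate gives a mistake probability whose exponent is arbitrarily close to the optimal $1/2$. For a fixed target, a number polynomial in $\log\log(1/\gamma)$ gives the optimal curve. For arbitrary joint distributions, some classes require nearly the entire window.

Three questions remain. We have not determined whether storage independent of $\gamma$ can give exactly $O(\sqrt\gamma)$. Our bounds involve $d^*$, which can be exponential in $d$; this dependence comes from Lemma 4. Finally, our strategies are not computationally efficient, and it would be useful to know for which classes they can be made so.
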